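# The Price of Hiding Contexts in Federated High-Dimensional Online Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ clients play the same sparse linear contextual bandit for $T$ rounds in dimension $d$, and that their communication may reveal at most $L$ nats about their contexts. We determine the minimax regret up to $d^{o(1)}$ factors, for two arms, Gaussian contexts and noise, and sparsity $d^{o(1)}$. For $L\ge d^{-o(1)}$ the answer is a staircase. After $t$ rounds the federation is worth
$$\min\{M,\ \max\{1,\ L/d,\ (Mt/d)^{1/k}\}\}$$
clients, where $k$ is the least positive integer with $Lt^k>d$. For $T\ge d$ this gives regret $M+\sqrt{MT}+(M^3d^2/L)^{1/4}$. For $e^{-d}\le L\le (Md)^{-7}$ the regret is $M\sqrt{\min\{T,d\}}+\sqrt{MT}$. Thus near-perfect secrecy makes federation useless before round $d$ and costs nothing afterwards. The upper bounds come from a polynomial-time algorithm, `Fedveil`. The lower bounds cover all interactive protocols, with no limit on message length.

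## 1 Introduction

A client that keeps its raw data can still expose its contexts through the estimates it uploads. *Federated High-Dimensional Online Decision Making* (Anonymous) raises this concern for sparse bandits. Its algorithm, `Fedego Lasso`, shares only estimates built from forced exploration. That paper leaves the leakage unquantified, and with it the basic question: how much can clients gain from one another while revealing almost nothing about their contexts?

We measure leakage by the mutual information between all contexts and all messages, at the true reward parameters. Messages may reveal these parameters, since that is their purpose. Table 1 summarizes the answer. Three classical levels of secrecy give polynomially different regrets.

**Table 1:** Minimax regret up to $d^{o(1)}$ factors. Isolated clients have regret $M\sqrt T$.

| Secrecy | Total leakage | Minimax regret |
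|---|---|---|
| None | $L\ge Md$ | $M+\sqrt{MT}$ |
| Weak (small per context) | $M\le L\le MT$ | $M+\min\{M\sqrt T,\sqrt{M(T+d)}\}$ |
| Strong (small in total) | $L=1/\log d$ | Theorem 3.4; for $T\ge d$, $M+\sqrt{MT}+M^{3/4}\sqrt d$ |
| Near-perfect | $e^{-d}\le L\le(Md)^{-7}$ | $M\sqrt{\min\{T,d\}}+\sqrt{MT}$ |

**Major Contributions.** (i) **`Fedveil` algorithm.** It obtains a polynomial gain from federation while total leakage tends to zero, even when $T\ll d$. It needs no forced exploration. (ii) **Optimality of the staircase.** No protocol improves on the $k$-th root above, for any $k$. (iii) **A threshold at $T=d$.** Under near-perfect secrecy, even 2-sparse problems gain nothing from communication until each client has about $d$ observations.

### 1.1 Related works

**Federated bandits.** Formal guarantees have mainly used differential privacy (Dubey & Pentland, 2020; Zhou & Chowdhury, 2023). Huang et al. (2023) show that user-level local privacy with $\varepsilon=O(1/M)$ removes the benefit of communication. Our requirement is incomparable with theirs. It relies on the reward model and does not protect rewards, but it permits the pooled rate at exponentially small leakage.

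**Lasso bandits.** Under a fixed margin condition, one client already has regret polynomial in the sparsity and $\log(dT)$ (Bastani & Bayati, 2020; Liu & Song, 2025). The first round alone costs a federation $\Omega(M)$, so we look for polynomial gains in the worst case, without a margin condition. The $\log M$ dependence stated for `Fedego Lasso` treats its parameter $p_*$ as constant, although its Assumption 2.2 forces $p_*\le1/M$.

**Comparison with distributed estimation.** The closest lower bounds are those of Shamir (2014) and Braverman et al. (2016). With $n$ samples per client, the latter show that pooled accuracy in sparse regression needs $\Omega(M\min\{n,d\})$ bits. We use their standard tools, transcript factorization and superadditivity of information. Their bounds charge for all information about the data, so they do not apply when only information about the design is charged.

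Null-space criteria for perfect privacy appear in Rassouli et al. (2019). In key agreement, weak and strong secrecy give equal rates (Maurer & Wolf, 2000). Counting low-degree polynomials also produces a staircase in kernel regression (Ghorbani et al., 2021).

### 1.2 Notations and basic problem formulation

In each round, every client sees a context $x\in\mathbb R^d$, pulls an arm $a\in\{1,2\}$, and receives $r=\langle\beta_a,x\rangle+\sigma\varepsilon$. Regret is the expected sum of $\max_{a'}\langle\beta_{a'}-\beta_a,x\rangle$ over all clients and rounds.

Between rounds, the clients and a server exchange finitely many finite bit strings. Each message depends on earlier messages and on its sender's observations and private coins. Earlier messages determine who speaks next. Everyone sees the time-stamped transcript $\Pi$.

**Definition 1.1.** Let $X$ collect all $MT$ contexts. An algorithm has *leakage at most $L$* if $I(X;\Pi)\le L$ on every instance. The minimax regret over such algorithms is $R^*(L)$.

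We write $A\lesssim B$ for $A\le d^{o(1)}B$, and $A\approx B$ when both directions hold. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. These bounds are uniform over algorithms, instances and indices. Standard Gaussian measure in any dimension is $\gamma$.

## 2 Federated online decision making under a leakage budget

### 2.1 Resolution to the leakage challenges

This subsection gives the intuition for a client with $n<d$ samples.

**A. Removing the design from the noise.** The covariance of a least-squares estimate reveals the design. On a block of about $n$ coordinates, the client can use its residuals to make this covariance independent of the design.

**B. Suppressing omitted coordinates.** An undetected coefficient $\delta$ has standardized signal $\sqrt n\,\delta$. It also shifts the standardized estimates in other blocks by about $\delta$, in directions that depend on the contexts. A bit whose mean is the $k$-th power of the shift leaks about $\delta^{2k}$. Detection needs $(n\delta^2)^{-k}$ such bits per coordinate, so total leakage is about $d/n^k$.

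**C. Choosing the degree.** The budget forces $d/n^k\le L$. The federation supplies $Mn/d$ bits per coordinate, so it detects signals down to $n\delta^2=(Mn/d)^{-1/k}$.

### 2.2 Statistical Regularity Conditions

**Assumption 2.1.** Contexts are independent $N(0,I_d)$ vectors, and noises $\varepsilon$ are independent $N(0,1)$ variables. An instance is an unknown triple $(\beta_1,\beta_2,\sigma)$ with $\|\beta_a\|_0\le s$, $\|\beta_a\|_\infty\le1$ and $\sigma\in[1/2,1]$.

**Assumption 2.2.** As $d\to\infty$, we have $M=d^{\mu+o(1)}$, $T=d^{\tau+o(1)}$ and $2\le s=d^{o(1)}$, for fixed $\mu,\tau>0$.

For a budget $L=d^{\lambda+o(1)}$ with $\lambda\ge0$, and for $\alpha>0$, define
$$k(\alpha)=\min\{k\in\mathbb Z_{\ge1}:\lambda+k\alpha>1\},\qquad g(\alpha)=\min\Big\{\mu,\ \max\Big\{0,\ \lambda-1,\ \frac{\mu+\alpha-1}{k(\alpha)}\Big\}\Big\}.$$
The effective number of clients at time $d^\alpha$ will be $d^{g(\alpha)}$.

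## 3 `Fedveil` algorithms

### 3.1 Sign-randomized greedy sampling

**Algorithm 1** `Fedveil`. Fix an integer $Q$. Epoch $i\le Q$ ends at round $\lfloor T^{i/Q}\rfloor$. Each client starts with $\hat\beta_1=\hat\beta_2=0$ and does the following in each epoch.

1. Set $v=\hat\beta_1-\hat\beta_2$, or $v=e_1$ if this difference is zero.
2. In each round, pull arm 1 if $\langle v,x\rangle>0$ and arm 2 otherwise. Draw a private fair sign $\varsigma$ and store the record $(a,\varsigma x,\varsigma r)$.
3. At the end, recompute both estimates from this epoch's records alone, as in Section 3.3.

**Lemma 3.1.** *An epoch's records are i.i.d. and independent of everything before the epoch. The label $a$ is uniform, $\varsigma x\sim\gamma$ is independent of $a$, and $\varsigma r-\langle\beta_a,\varsigma x\rangle\sim N(0,\sigma^2)$ is independent of both. Moreover, $(v,a,\varsigma x)$ determines $x$ almost surely.*

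*Proof.* Given $v$ and $a$, the context is Gaussian restricted to a half-space through the origin. A fair sign restores $\gamma$, and the noise is symmetric. Exactly one of $\pm\varsigma x$ lies in that half-space. ∎

That symmetric contexts make greedy play sufficient is known (Bastani et al., 2021).

### 3.2 Decision rules for what to upload

In an epoch of length $t=d^{\alpha+o(1)}$, set $n=\lfloor t/\log^2d\rfloor$. Each client divides its records into batches of size $4n$.

**Algorithm 2** `Probe`. The inputs are a batch, an arm $a$, a block $B\subseteq[d]$ with $|B|\le n/16$, a degree $k$, a centre $\hat\theta$ and a scale $h$.

1. Let $(Z,Y)$ be the signed contexts and rewards of the first $n$ records labelled $a$. If there are fewer than $n$, or if $Z_B^\top Z_B\not\succeq\frac n4I$, send $|B|$ fair signs and stop.
2. Put $U_0=\frac{\sqrt n}2(Z_B^\top Z_B)^{-1}Z_B^\top$. As a function of $Z_B$, choose $O_1,O_2\in\mathbb R^{|B|\times n}$ whose rows are jointly orthonormal and orthogonal to the columns of $Z_B$. Put $U=U_0+(I-U_0U_0^\top)^{1/2}O_1$.
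3. Compute the complex vector $\zeta=\frac2{\sqrt n}(U+\mathrm iO_2)(Y-Z\hat\theta)$.
4. For each $j\in B$, independently send a sign $W_j$ with mean $\operatorname{Re}[(\zeta_j/h)^k]$, clipped to $[-\frac12,\frac12]$.

Step 2 is an explicit case of the comparison of linear experiments by Hansen & Torgersen (1974). Unbiased estimation through imaginary noise is due to Stefanski (1989).

**Lemma 3.2.** *Let $\Xi$ be the batch's labels and signed contexts. Suppose $\Delta=\beta_a-\hat\theta$ is $s$-sparse, $\|\Delta\|_\infty\le\rho$, and $h=(\rho+n^{-1/2})\log d$. For fixed $k$, up to negligible errors,*
$$\mathbb EW_j=(\Delta_j/h)^k,\qquad I(\Xi;W)\le C_k(\rho/h)^{2k}\Big(|B|(s/n)^k+|B\cap\operatorname{supp}\Delta|\,s/n\Big).$$
*If $B=[d]$, then $I(\Xi;W)\le de^{-n/32}$ for every $\hat\theta$ and $h$.*

*Proof.* See Section A.

### 3.3 Clients-Central Server Communication

**Algorithm 3** `FedRefine`$(k,N_{\max})$, run for each arm. Start with $\hat\theta=0$ and $\rho=1$. For the current $\rho$, write $h=(\rho+n^{-1/2})\log d$ and $N_r=\lceil(4h/\rho)^{2r}\log^2d\rceil$. Partition $[d]$ into $b=\lceil d/\lfloor n/16\rfloor\rceil$ blocks of size at most $n/16$. Repeat the following while $N_k\le N_{\max}$, with fresh batches in each probing step.

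1. **Screen.** Each block is probed at degree $k$ by $N_k$ distinct clients. Let $\hat S$ contain the coordinates whose average sign has magnitude at least $\frac12(\rho/2h)^k$. If $|\hat S|>s$, empty it.
2. **Refit.** The block $\hat S$ is probed at degree 1 by $N_1$ clients. If $b=1$, probe $[d]$ instead. For $j\in\hat S$, add $h$ times the average sign to $\hat\theta_j$.
3. Halve $\rho$.

Each epoch uses one of three modes, chosen in advance.

- **Selfish.** Nothing is sent. For each arm, a client takes $n$ records and keeps the entries of $Z^\top Y/n$ whose magnitude exceeds $\sqrt{s/n}\log d$.
- **Private.** Use $k=k(\alpha)$ and $N_{\max}=\lfloor M/b\rfloor$. Different blocks go to different clients.
- **Open.** Use $k=1$ and $N_{\max}=\min\{M,\lfloor L/(d\log^2d)\rfloor\}$. The same clients screen all blocks, reusing their batch.

**Lemma 3.3.** *Consider an epoch of length $d^{\alpha+o(1)}$. Let $\Xi$ collect all its labels and signed contexts, and let $W$ collect its messages. Outside an event of negligible probability, one of the modes achieves*
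$$\|\hat\beta_a-\beta_a\|_2\lesssim d^{-(\alpha+g(\alpha))/2}$$
*for all clients and arms, and that mode has $I(\Xi;W)=o(L)$. In the same sense, selfish mode achieves error $\lesssim d^{-\alpha/2}$. If $\alpha>1$, private mode with $k=1$ achieves error $\lesssim d^{-(\alpha+\mu)/2}$ with $I(\Xi;W)=o(e^{-d})$.*

*Proof.* See Section B.

### 3.4 Regret guarantee

**Theorem 3.4 (The staircase).** *If $L=d^{\lambda+o(1)}$ with $\lambda\ge0$, then*
$$R^*(L)\approx M+M\sup_{0<\alpha\le\tau}d^{(\alpha-g(\alpha))/2}.$$

*Proof.* See Sections C and D. The lower bound expands each client's likelihood ratio in Hermite polynomials. Information of degree below $k(\alpha)$ must leak, and information of higher degree is too weak.

**Theorem 3.5 (Near-perfect secrecy).** *If $e^{-d}\le L\le(Md)^{-7}$, then*
$$R^*(L)\approx M\sqrt{\min\{T,d\}}+\sqrt{MT}.$$

*Proof.* See Section E. A client's conditional score lies in the row space of its design, while secrecy forces it to be almost independent of that space.

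## 4 Consequences

**Corollary 4.1.** *Under the conditions of Theorem 3.4:*

*(a) If $\tau\ge1$, then $R^*(L)\approx M+\sqrt{MT}+(M^3d^2/L)^{1/4}$.*

*(b) If $\mu\le\lambda\le\mu+\tau$, then $R^*(L)\approx M+\min\{M\sqrt T,\sqrt{M(T+d)}\}$.*

*(c) If $\lambda\ge\mu+1$, then $R^*(L)\approx M+\sqrt{MT}$.*

*Proof.* Put $\phi(\alpha)=\alpha-g(\alpha)$ and $w=2-\mu-\lambda$.

(a) If $g(\alpha)=\mu$, then $\phi(\alpha)\le\tau-\mu$. Otherwise $\phi(\alpha)\le((k-1)\alpha+1-\mu)/k$ with $k=k(\alpha)$. This is at most $\tau-\mu$ for $k=1$, and at most $w/k$ for $k\ge2$. Hence $\phi\le\max\{0,\tau-\mu,w/2\}$. Conversely, $\phi(\tau)\ge\tau-\mu$. If $w/2>\max\{0,\tau-\mu\}$, then $\lambda<\min\{1,\mu\}$, so $k(1-\lambda)=2$ and $\phi(1-\lambda)=w/2$.

(b) For $\tau\ge1$, use (a). For $\tau<1$, note that $\mu+\alpha>1$ implies $k(\alpha)=1$. Thus $\phi(\alpha)=\min\{\alpha,\alpha+1-\lambda,1-\mu\}$, whose supremum is $\min\{\tau,1-\mu\}$.

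(c) Here $g\equiv\mu$. ∎

For $M=T=d$, weak secrecy gives the pooled regret $d$. Strong secrecy gives $d^{5/4}$. Near-perfect secrecy gives $d^{3/2}$, the regret of isolated clients.

## 5 Conclusion

In high dimension, a leakage budget fixes the lowest polynomial degree at which clients can usefully communicate. That degree determines the value of federation.

The window $(Md)^{-7}<L<d^{-o(1)}$ remains open, as do the subpolynomial factors. The algorithm's guarantees rely on two arms and the Gaussian model. The staircase lower bound uses the fact that $\sigma$ is unknown. Private channels between clients and computational secrecy are outside the model.

## A Proof of Lemma 3.2

Facts F1–F6 are stated in Section F. By Hoeffding's inequality and F1, Step 1 of `Probe` stops with probability at most $2e^{-n/32}$. Otherwise $U_0U_0^\top\preceq I$, the rows of $U$ and $O_2$ are jointly orthonormal, $UZ_B=\frac{\sqrt n}2I$, and $O_2Z_B=0$. Hence
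$$\zeta_j=\Delta_j+\eta_j+\xi_j,\qquad \eta=\tfrac2{\sqrt n}(U+\mathrm iO_2)Z_{B^c}\Delta_{B^c}.$$

Given $\Xi$, the $\xi_j$ are i.i.d. rotation-invariant complex Gaussians with $\mathbb E|\xi_j|^2=8\sigma^2/n$. Given the labels and $Z_B$, each $\eta_j$ is such a Gaussian with $\mathbb E|\eta_j|^2\le8s\rho^2/n$. Rotation invariance gives $\mathbb E(z+\xi_j)^k=z^k$ for every $z\in\mathbb C$, and likewise for $\eta_j$.

The mean and standard deviation of $\zeta_j/h$ are $O(1/\log d)$, so clipping has a negligible effect in $L^2$. Up to negligible $L^2$ error, therefore,
$$\mathbb E[W_j\mid\Xi]=\operatorname{Re}[(\Delta_j+\eta_j)^k]/h^k.$$
Averaging gives the claimed mean.

The signs are independent given $\Xi$. The KL divergence between signs of means $p$ and $p'$ is at most $(p-p')^2/(1-p'^2)$. Comparing with the product of the marginals gives
$$I(\Xi;W)\le\tfrac43\sum_{j\in B}\operatorname{Var}\big(\mathbb E[W_j\mid\Xi]\big).\tag{1}$$
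Now $\mathbb E|(\Delta_j+\eta_j)^k-\Delta_j^k|^2$ is at most $C_k\rho^{2k}(s/n)^k$ if $\Delta_j=0$, and at most $C_k\rho^{2k}s/n$ otherwise. This proves the leakage bound.

If $B=[d]$, then $\eta=0$. So $\mathbb E[W_j\mid\Xi]$ equals a constant in $[-\frac12,\frac12]$, except that it is zero when Step 1 stops. The last claim follows from (1). ∎

## B Proof of Lemma 3.3

**Step 1. Selfish mode.** Each entry of $Z^\top Y/n$ averages $n$ independent variables with sub-exponential norm $O(\sqrt s)$. Bernstein's inequality gives $\|Z^\top Y/n-\beta_a\|_\infty\le\sqrt{s/n}\log d$, with negligible failure probability. Thresholding then has $\ell_2$ error at most $2s\log d/\sqrt n$.

**Step 2. Accuracy of `FedRefine`.** Since $N_k\ge1/(n\rho^2)$ and $N_{\max}\le M$, there are $O(\log d)$ iterations. Hence there are enough batches.

We maintain the invariant $\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\beta_a$ and $\|\Delta\|_\infty\le\rho$. By Lemma 3.2 and Hoeffding's inequality, every degree-$r$ average differs from $(\Delta_j/h)^r$ by less than $(\rho/4h)^r$, with negligible failure probability. Thus $\hat S$ lies in $\operatorname{supp}\Delta$ and contains every $j$ with $|\Delta_j|\ge\rho/2$. Refitting leaves error at most $\rho/4$ on $\hat S$, so the invariant persists.

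If $N_{\max}=d^{\nu+o(1)}$ with $\nu>0$, the stopping condition gives
$$\|\Delta\|_2\le\sqrt s\,\rho\lesssim d^{-(\alpha+\nu/k)/2}.$$
Private mode has $\nu=\mu+\min\{\alpha,1\}-1$. Open mode has $\nu=\min\{\mu,\lambda-1\}$ and $k=1$. The best of the three modes therefore attains $g(\alpha)$.

**Step 3. Leakage.** Open mode is used only when $\lambda>1$. It uploads $O(dN_{\max}\log d)=o(L)$ bits, and these determine all broadcasts.

In private mode, each probe has its own independent batch. By the chain rule, the leakages of the probes, conditional on earlier messages, add up. Failures of the invariant contribute negligibly, since only polynomially many bits are sent. We have $N_r(\rho/h)^{2r}=O(\log^2d)$, so Lemma 3.2 gives
$$I(\Xi;W)\lesssim dn^{-k}+n^{-1}.$$
This is $o(L)$, because $1-k\alpha<\lambda$ and $-\alpha<\lambda$.

If $\alpha>1$, every probe uses $B=[d]$. The total is then $O(Md\log d)\,e^{-n/32}=o(e^{-d})$. ∎

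## C Proof of Theorem 3.4

**Step 1. Upper bound.** Let $\mathcal F_i$ be the entire history before epoch $i$, and let $\Xi_i,W_i$ be as in Lemma 3.3. By Lemma 3.1, $(\Xi_i,W_i)$ is independent of $\mathcal F_i$, and $(\mathcal F_i,\Xi_i)$ determines all contexts and decisions so far. Later contexts are independent of all these variables. Hence
$$I(X;\Pi)=\sum_iI(X;W_i\mid W_{<i})\le\sum_iI(\mathcal F_i,\Xi_i;W_i)=\sum_iI(\Xi_i;W_i)=o(L).\tag{2}$$
In particular, each epoch's messages also hide the decisions made in that epoch.

A greedy round has expected regret at most $\sum_a\|\hat\beta_a-\beta_a\|_2$, and never more than $2\sqrt s$. With $\alpha_i=i\tau/Q$, Lemma 3.3 gives
$$\text{Regret}\lesssim Md^{\tau/Q}\Big(1+\sum_{1\le i<Q}d^{(\alpha_i-g(\alpha_i))/2}\Big).\tag{3}$$
Since $Q$ is arbitrary, the upper bound follows.

**Step 2. Reduction to indistinguishability.** Take $\beta_1=\theta=-\beta_2$, and keep only the first $n\le T$ rounds. Give client $m$ the input $\mathcal D_m$, consisting of its coins, its context matrix $X_m\in\mathbb R^{n\times d}$, and $Y_m=X_m\theta+\sigma\varepsilon_m$. Paying $Y_{mt}$ for arm 1 and $-Y_{mt}$ for arm 2 reproduces the bandit. Write $X_{mj}\in\mathbb R^n$ for column $j$.

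The probability of a transcript given the inputs factorizes over clients. Hence, on every instance, **the $\mathcal D_m$ are independent given $\Pi$**. Also $\sum_mI(X_m;\Pi)\le L$ by F6.

**Lemma C.1.** *Let $P_0$ have $\theta=0$, and let $P_j$ have $\theta=\delta e_j$. Let $\mathrm{tv}_{mj}$ be the total variation distance between the laws of $(\mathcal D_m,\Pi)$ under $P_0$ and $P_j$. If $\max_m d^{-1}\sum_j\mathrm{tv}_{mj}\to0$, then some $P_j$ has regret $\Omega(Mn\delta)$.*

*Proof.* Encode a decision of client $m$ by $A=\pm1$. Its regret under $P_j$ is $\delta\,\mathbb E_j[|x_j|-Ax_j]$. Under $P_0$,
$$\frac1d\sum_j\mathbb E_0[|x_j|-Ax_j]\ge\sqrt{2/\pi}-d^{-1/2}.$$
The integrand has second moment at most 4 under both laws. By Cauchy–Schwarz, replacing $P_0$ by $P_j$ changes its mean by at most $4\sqrt{\mathrm{tv}_{mj}}$. Average over $j$ and sum over decisions. ∎

In round one, the law of $(x,A)$ does not depend on the instance. The same computation with $\delta=1$ thus gives regret $\Omega(M)$. With $\sigma=1$ we have $\mathrm{KL}(P_j\|P_0)=Mn\delta^2/2$, so the lemma also applies whenever $Mn\delta^2\to0$. We call this the *pooled bound*.

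**Proposition C.2.** *Fix an integer $k\ge1$ and $c>0$. Let $n\le T$ and $1\le L\le d^{O(1)}$, and put $u=n\delta_0^2$. Suppose that*
$$u\le d^{-c},\qquad u^k(Mn+L)\le d^{1-c},\qquad\text{and, if }k\ge2,\quad n^{k-1}L\le d^{1-c}.$$
*Give $P_0$ noise variance 1. Give $P_j$ the parameter $\delta_0e_j$ and noise variance $1-\delta_0^2$. Then every algorithm with leakage at most $L$ satisfies the hypothesis of Lemma C.1.*

The proof is in Section D.

**Step 3. Lower bound.** We may replace $L$ by $\max\{L,1\}$. Fix $\alpha\in(0,\tau]$ and a small $c>0$. Set $n=\lfloor d^{\alpha-2c}\rfloor$ and $u=n\delta_0^2=d^{-g(\alpha)-2c}$.

If $g(\alpha)=\mu$, the pooled bound applies. Otherwise, with $k=k(\alpha)$, we have $kg(\alpha)\ge\max\{\mu+\alpha-1,\lambda-1\}$. For $k\ge2$ we also have $(k-1)\alpha+\lambda\le1$. So Proposition C.2 applies.

In both cases the regret is $\Omega(M\sqrt{nu})$, and $M\sqrt{nu}\approx Md^{(\alpha-g(\alpha))/2-2c}$. Let $c\downarrow0$. ∎

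## D Proof of Proposition C.2

Probabilities and expectations are under $P_0$ unless stated otherwise. Under $P_0$, all entries of all $X_m$ and $Y_m$ are independent standard normals. For $\delta\le\delta_0$, let $P_{j,\delta}$ have $\theta=\delta e_j$ and $\sigma^2=1-\delta^2$.

Let $H_r(x)$ be the vector of orthonormal Hermite polynomials of total degree $r$ on $\mathbb R^n$. It has at most $n^r$ entries. On the box $\mathcal B=[-\log d,\log d]^n$, its norm is at most $b_r:=C_rn^{r/2}\log^rd$, with $C_r\ge1$.

By F2, the likelihood ratio of $\mathcal D_m$ under $P_{j,\delta}$ is
$$\Phi_{mj}(\delta)=1+\sum_{r\ge1}\delta^rK_{mjr},\qquad K_{mjr}=\langle H_r(X_{mj}),H_r(Y_m)\rangle.$$
By F3, $\|K_{mjr}\|_q\le(q-1)^rn^{r/2}$. So, for each fixed $q\ge2$ and large $d$,
$$\|\Phi_{mj}(\delta)-1\|_q\le2q\sqrt u.\tag{4}$$

Define
$$\ell_{mj}=\mathbb E[\Phi_{mj}\mid\Pi,X_m],\qquad\bar\ell_{mj}=\mathbb E[\Phi_{mj}\mid\Pi],$$
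$$p_{mjr}=\mathbb E[K_{mjr}\mid\Pi,X_m],\qquad\bar p_{mjr}=\mathbb E[K_{mjr}\mid\Pi].$$
Let $\nu_m$ be the law of $X_m$ given $\Pi$, and put $\kappa_m=\mathrm{KL}(\nu_m\|\gamma)$.

By conditional independence, the likelihood ratio of $\Pi$ is $\Lambda_j(\delta)=\prod_m\bar\ell_{mj}(\delta)$. For the same reason, the law of $X_m$ given $\Pi$ under $P_{j,\delta}$ has density $\ell_{mj}/\bar\ell_{mj}$ with respect to $\nu_m$. Let $\kappa_{mj}(\delta)$ be its divergence from $\gamma$. The leakage constraint gives
$$\mathbb E\sum_m\kappa_m\le L,\qquad\mathbb E\Big[\Lambda_j(\delta)\sum_m\kappa_{mj}(\delta)\Big]\le L.\tag{5}$$

The first lemma limits the information carried in any degree.

**Lemma D.1.** *For fixed $r\ge1$, $\ \mathbb E\sum_{m,j}\bar p_{mjr}^2\lesssim n^r(Mn+L)$.*

*Proof.* Clip $Y_m$ to $\mathcal B$ and round its entries toward zero to multiples of $d^{-\log d}$. The result $\hat Y_m$ has entropy $O(n\log^2d)$.

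Let $\tilde K$ be $\langle H_r(X_{mj}),H_r(\hat Y_m)\rangle$, clipped at $\pm b_r\log^rd$. By Gaussian tails and F3, both $\|\tilde K-K_{mjr}\|_2$ and $\mathbb E[\tilde K\mid\hat Y_m]$ are negligible. Apply Pinsker's inequality conditionally on $(\Pi,\hat Y_m)$, and then Jensen's inequality:
$$\mathbb E\bar p_{mjr}^2\le4b_r^2\log^{2r}d\cdot I(X_{mj};\Pi,\hat Y_m)+\text{negligible}.$$
The columns are independent, so
$$\sum_jI(X_{mj};\Pi,\hat Y_m)\le I(X_m;\Pi,\hat Y_m)\le I(X_m;\Pi)+O(n\log^2d).$$
Sum over $m$. ∎

The second lemma shows that low-degree information must fluctuate with the design.

**Lemma D.2.** *Let $1\le r<k$. With probability $1-o(1)$, for all $m$ and all $J\subseteq[d]$ with $|J|\ge d/\log^3d$,*
$$\sum_{j\in J}\bar p_{mjr}^2\lesssim\frac{n^r}d\sum_{j\in J}\operatorname{Var}(p_{mjr}\mid\Pi)+n^{2r}\kappa_m+\text{negligible}.$$

*Proof.* Write $p_{mjr}=\langle H_r(X_{mj}),\Psi\rangle$, where $\Psi=\mathbb E[H_r(Y_m)\mid\Pi,X_m]$ does not depend on $j$. Let $\mathcal G$ be the event that:

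- every column of $X_m$ lies in $\mathcal B$;
- $\|\Psi\|\le2b_r$;
- for every unit vector $\psi$, at most $d/(2\log^3d)$ columns satisfy $|\langle H_r(X_{mj}),\psi\rangle|\le\log^{-4r}d$.

Each condition fails with negligible probability. The first follows from Gaussian tails. For the second, apply Markov's inequality to the last term of
$$\|\Psi\|\le b_r+\mathbb E\big[\|H_r(Y_m)\|1_{Y_m\notin\mathcal B}\mid\Pi,X_m\big].$$
For the third, we use the small-ball method (Koltchinskii & Mendelson, 2015). By F4, each slab has probability $O(\log^{-4}d)$. Since $n^r\le d^{1-c}$, F5 bounds all empirical deviations by $\log^{-4}d$, with negligible failure probability.

On $\mathcal G$, at least half of the columns in $J$ avoid the slab determined by $\Psi$. Thus
$$\|\Psi\|^2\lesssim\frac1d\sum_{j\in J}p_{mjr}^2.\tag{6}$$

By the Cauchy–Schwarz and Markov inequalities, with probability $1-o(1)$ the quantity $\mathbb E[|p_{mjr}|1_{\mathcal G^c}\mid\Pi]$ is negligible for all $m,j$. Fix such a transcript and a set $J$. Put $z^2=\sum_{j\in J}\bar p_{mjr}^2$, assume $z>0$, and define
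$$w_j=\bar p_{mjr}/z,\qquad F=\Big\|\sum_{j\in J}w_jH_r(X_{mj})1_{X_{mj}\in\mathcal B}\Big\|.$$
Then
$$z=\mathbb E\Big[\sum_{j\in J}w_jp_{mjr}\Bigm|\Pi\Big]\le\mathbb E[1_{\mathcal G}\|\Psi\|F\mid\Pi]+\text{negligible}.$$

The weights are now fixed, with $\sum_jw_j^2=1$. Under $\gamma$, the summands in $F$ are independent, have negligible means, and have norms at most $|w_j|b_r$. So $\mathbb E_\gamma F\le2b_r$, and McDiarmid's inequality gives $\mathbb E_\gamma\exp(F^2/(Cb_r^2))\le2$. By F6, $\mathbb E_{\nu_m}F^2\le Cb_r^2(1+\kappa_m)$. Cauchy–Schwarz now yields
$$z^2\lesssim n^r(1+\kappa_m)\,\mathbb E[1_{\mathcal G}\|\Psi\|^2\mid\Pi]+\text{negligible}.$$
Use (6) on the term with coefficient 1, and $\|\Psi\|\le2b_r$ on the term with coefficient $\kappa_m$:
$$z^2\lesssim\frac{n^r}d\Big(z^2+\sum_{j\in J}\operatorname{Var}(p_{mjr}\mid\Pi)\Big)+n^{2r}\kappa_m+\text{negligible}.$$
Since $n^r/d\le d^{-c}$, the $z^2$ term on the right can be absorbed. ∎

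Inequality (5) is useful only where $\Lambda_j$ is not small. We therefore work at a signal strength that the transcript only begins to detect.

**Step 1. Typical transcripts.** Fix a constant integer $D\ge k$ with $Mu^{D+1}\le d^{-10}$. Set $i_*=\lceil\log_2(Md)\rceil$, and use the grid $\delta_i=2^{-i}\delta_0$ for $0\le i\le i_*+D$. The remainder $E_{mj}=\sum_{r>D}\delta^rK_{mjr}$ satisfies $\mathbb EE_{mj}^2\le2u^{D+1}$.

Let $\mathcal E$ be the following event on the transcript:

- $\sum_m\kappa_m\le L\log d$;
- for each $r\le D$, the sum in Lemma D.1 is at most $\log d$ times its bound;
- Lemma D.2 holds for each $r<k$;
- for all $j$ and all grid points,
$$\max_m|\bar\ell_{mj}-1|\le d^{-c/4},\qquad\sum_m\mathbb E\big[E_{mj}^2+\ell_{mj}^21_{\ell_{mj}>2}\mid\Pi\big]\le d^{-5}.\tag{7}$$

Conditional expectation preserves the bound (4). Markov's inequality, with $q$ large in (4), therefore gives $P_0(\mathcal E)=1-o(1)$.

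**Step 2. Regular coordinates.** Define
$$V_j(\delta)=\sum_m\sum_{r=1}^D\delta^{2r}\bar p_{mjr}^2,\qquad v_0=\log^{-3}d.$$
Call $j$ *regular* if $V_j(\delta_{i_*})\le v_0$ and, at every grid point with $V_j(\delta)\le v_0$,
$$|\log\Lambda_j(\delta)|\le C_D/\log d,\qquad\sum_m\kappa_{mj}(\delta)\le2L\log^2d.\tag{8}$$
We claim that $P_0(\mathcal E,\ j\text{ not regular})=O(1/\log d)$.

First, $\mathbb EV_j(\delta_{i_*})\le D/d^2$, which handles the condition at $i_*$. Next, fix a grid point and put $a_m=\bar\ell_{mj}-1$. For $\vartheta=\pm\log^2d$, Jensen's inequality, conditional independence and (4) give
$$\mathbb E\prod_m(1+\vartheta a_m)_+\le\prod_m\mathbb E\big(1+\vartheta(\Phi_{mj}-1)\big)_+\le2.$$
Except with probability $4/d$, both products on the left are at most $d$. On $\mathcal E$ we have $|\vartheta a_m|\le1/2$. The inequality $\log(1+y)\ge y-y^2$ then gives
$$\Big|\sum_ma_m\Big|\le\frac1{\log d}+\log^2d\sum_ma_m^2.$$
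Moreover, $|\log\Lambda_j-\sum_ma_m|\le\sum_ma_m^2\le2DV_j+2d^{-5}$. This proves the first part of (8).

By (5), $\Lambda_j\sum_m\kappa_{mj}\le L\log^2d$ except with probability $\log^{-2}d$. This gives the second part. A union bound over the $O(\log d)$ grid points proves the claim.

**Step 3. Secrecy bounds the variances.** On $\mathcal E$ we have $\bar\ell_{mj}\le2$. The triangle inequality for Hellinger distance, through $\gamma$, and F6 give
$$\mathbb E\Big[\big(\ell_{mj}^{1/2}-\bar\ell_{mj}^{1/2}\big)^2\Bigm|\Pi\Big]\le4(\kappa_{mj}+\kappa_m).$$
Splitting according to whether $\ell_{mj}\le2$, we obtain
$$\operatorname{Var}(\ell_{mj}\mid\Pi)\le32(\kappa_{mj}+\kappa_m)+\mathbb E[\ell_{mj}^21_{\ell_{mj}>2}\mid\Pi].$$

Let $j$ be regular, and let $i\le i_*$ satisfy $V_j(\delta_i)\le v_0$. Since $V_j$ is increasing, (7) and (8) give $\sum_m\operatorname{Var}(\ell_{mj}(\delta_{i+l})\mid\Pi)\lesssim L$ for $0\le l<D$. Up to the remainder controlled in (7),
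$$\ell_{mj}(\delta_{i+l})=1+\sum_{r=1}^D2^{-lr}\delta_i^rp_{mjr}.$$
Inverting the fixed Vandermonde matrix $(2^{-lr})$ yields
$$\delta_i^{2r}\sum_m\operatorname{Var}(p_{mjr}\mid\Pi)\lesssim L\qquad(1\le r\le D).\tag{9}$$

**Step 4. Counting.** Fix a transcript in $\mathcal E$. Suppose that at least $d/\log d$ regular coordinates have $V_j(\delta_0)>v_0$.

For each of them, take the first $i$ with $V_j(\delta_i)\le v_0$. Then $V_j(\delta_i)\ge4^{-D}v_0$. By pigeonhole, a set $J$ of at least $d/\log^3d$ coordinates shares the same $i$.

Apply Lemma D.2 and (9) to the degrees $r<k$, and Lemma D.1 to the others:
$$d\lesssim\sum_{j\in J}V_j(\delta_i)\lesssim\sum_{1\le r<k}(1+u^r)n^rL+\sum_{k\le r\le D}u^r(Mn+L)+\text{negligible}\lesssim d^{1-c}.$$
This is impossible for large $d$.

Hence, for uniformly random $j$, with probability $1-o(1)$ the coordinate is regular and has $V_j(\delta_0)\le v_0$. By (8), $\Lambda_j(\delta_0)\to1$ in probability.

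The likelihood ratio of $(\mathcal D_m,\Pi)$ is $\Lambda_j\Phi_{mj}/\bar\ell_{mj}$. By (4), it too tends to 1 in probability, uniformly in $m$. Finally,
$$\mathrm{tv}_{mj}=\mathbb E\big(1-\Lambda_j\Phi_{mj}/\bar\ell_{mj}\big)_+,$$
and this integrand is bounded by 1. ∎

## E Proof of Theorem 3.5

**Step 1. Upper bound.** Use selfish mode when $\alpha_i\le1$, and private mode with $k=1$ otherwise. By Lemma 3.3 and the chain rule in (2), the leakage is $o(e^{-d})$. Bound (3) holds with $g(\alpha)$ replaced by $\mu1_{\alpha>1}$. Since $Q$ is arbitrary, the upper bound follows.

**Step 2. The score barely depends on the design.** The pooled bound gives $R^*(L)\gtrsim\sqrt{MT}$. For the other term, use the reduction in Section C with $\sigma=1$, $n=\min\{T,\lfloor d/2\rfloor\}$ and $\delta=1/(\sqrt n\log d)$.

Fix a 1-sparse $\theta$ with $\|\theta\|\le\delta$, and take expectations under this instance. The score in direction $e_j$ is $S_j=\sum_m\langle X_{mj},\varepsilon_m\rangle$, and $\|S_j\|_4\le C\sqrt{Mn}$. Put
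$$z_m=X_m^\top\mathbb E[\varepsilon_m\mid\Pi,X_m],\qquad\bar z_m=\mathbb E[z_m\mid\Pi].$$
By conditional independence,
$$G_j:=\mathbb E[S_j\mid\Pi,X]-\mathbb E[S_j\mid\Pi]=\sum_m(z_m-\bar z_m)_j.$$

Let $f(X,\Pi)=\operatorname{sign}G_j$ and $\bar f(\Pi)=\int f(x,\Pi)\,d\gamma(x)$. Define $\psi(h)=\mathbb E_{\theta+he_j}[f-\bar f]$.

For $0\le h\le1/2$, the perturbed parameter is 2-sparse and admissible. Pinsker's inequality thus gives $|\psi(h)|\le\sqrt{2L}$. Differentiating the Gaussian density twice gives $|\psi''|\le4Mn$. Taylor's formula at $h=L^{1/4}/\sqrt{Mn}$ then yields
$$|\mathbb E[S_j(f-\bar f)]|=|\psi'(0)|\le5L^{1/4}\sqrt{Mn}.$$
Pinsker's inequality also gives $\mathbb E(\bar f-\mathbb E[f\mid\Pi])^2\le2L$. Therefore
$$\mathbb E|G_j|=\mathbb E\big[S_j(f-\mathbb E[f\mid\Pi])\big]\le CL^{1/4}\sqrt{Mn}.$$
Use $\mathbb EG_j^2\le(\mathbb E|G_j|)^{2/3}(\mathbb EG_j^4)^{1/3}$ and sum over $j$. Conditional independence gives
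$$\sum_m\mathbb E\|z_m-\bar z_m\|^2=\sum_j\mathbb EG_j^2\le CdMnL^{1/6}.\tag{10}$$

**Step 3. The score is small.** Let $\mathsf P_m$ project onto $\ker X_m$. Since $\mathsf P_mz_m=0$, we have $\|\mathsf P_m\bar z_m\|\le\|z_m-\bar z_m\|$. Under $\gamma$, the mean of $\mathsf P_m$ is $(1-n/d)I\succeq I/2$.

Let $\kappa_m$ be the divergence from $\gamma$ of the law of $X_m$ given $\Pi$. By Pinsker's inequality,
$$\mathbb E\big[\|\mathsf P_m\bar z_m\|^2\mid\Pi\big]\ge\big(\tfrac12-\sqrt{\kappa_m/2}\big)\|\bar z_m\|^2.$$
We have $\mathbb E\kappa_m\le L$ and $\mathbb E\|\bar z_m\|^4\le C(nd)^2$. Cauchy–Schwarz and (10) now give, for large $d$,
$$\sum_m\mathbb E\|\bar z_m\|^2\le CdMnL^{1/6}\le n.$$

**Step 4. Regret.** The score of $(\mathcal D_m,\Pi)$ in direction $e_j$ is
$$\langle X_{mj},\varepsilon_m\rangle+\sum_{m'\ne m}(\bar z_{m'})_j.$$
The terms of the sum are orthogonal. Indeed, by conditional independence their cross moments equal those of the independent, centred raw scores. So this score has $L^2$ norm at most $2\sqrt n$.

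Integrating from $0$ to $\delta e_j$ gives $\mathrm{tv}_{mj}\le\delta\sqrt n\to0$. Lemma C.1 yields regret $\Omega(M\sqrt n/\log d)$. ∎

## F Supporting Lemmas

**F1** (Davidson & Szarek, 2001). An $n\times b$ standard Gaussian matrix with $b\le n$ has least singular value below $\sqrt n-\sqrt b-y$ with probability at most $e^{-y^2/2}$.

**F2** (Mehler's formula; Janson, 1997). The density of $n$ independent standard normal pairs with correlation $\delta\in(-1,1)$, relative to uncorrelated pairs, is $\sum_{r\ge0}\delta^r\langle H_r(x),H_r(y)\rangle$. The terms are orthogonal.

**F3** (Hypercontractivity; Janson, 1997). A degree-$r$ polynomial $f$ of standard Gaussians satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$. Consequently, $\mathbb P(|f|>y\|f\|_2)\le C_r\exp(-c_ry^{2/r})$.

**F4** (Carbery & Wright, 2001). If such an $f$ is nonzero, then $\mathbb P(|f|\le y\|f\|_2)\le Cry^{1/r}$.

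**F5** (VC inequality; Devroye et al., 1996). Take $d\ge2$ i.i.d. points in $\mathbb R^N$. The probability that some slab has empirical frequency more than $y$ away from its probability is at most $d^{CN}e^{-dy^2/32}$.

**F6** (Standard information inequalities). We have $2\,\mathrm{TV}(P,P')^2\le\mathrm{KL}(P\|P')$ and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$. Also $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. For independent $U_i$ and any $W$, $\sum_iI(U_i;W)\le I((U_i)_i;W)$.
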